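\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Lev}{\mathcal{L}_f(x_0)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{A short convergence proof for nonmonotone higher-order\\
Taylor approximation methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit NHOTA, Nabou's nonmonotone method of order $p\ge1$ for composite
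problems whose smooth part has a locally Lipschitz $p$-th derivative. The main
theorem on this method says that, if the initial level set is bounded, one of
the first $k$ iterates has a subgradient of norm
$\mathcal{O}(k^{-\frac{p}{p+1}})$. We give a short proof, with the same
hypotheses and the same constant. Since the regularization parameter never falls
below its initial value, all trial points, accepted or rejected, lie in one ball
that is fixed before the first iteration. One Lipschitz constant then serves for
the whole run, and no limit, subsequence or argument by contradiction is needed.
The same step bounds the regularization parameters uniformly, a fact that the
original proof uses but does not establish. The rates under the
Kurdyka--{\L}ojasiewicz (KL) property and the $\mathcal{O}(k^{-p})$ rate for
convex problems both follow from one further inequality.

\medskip
\noindent\textbf{Keywords} Composite problems, higher-order methods, nonmonotone
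methods, local Lipschitz continuity, convergence rates.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and motivation}\label{sec:1}

This paper concerns the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\E}\ f(x):=F(x)+h(x)
\end{equation}
on a finite-dimensional real vector space $\E$. The function
$F:\E\to\mathbb{R}$ has $p\ge1$ continuous derivatives, and
$h:\E\to\mathbb{R}\cup\{+\infty\}$ is proper, lower semicontinuous and convex.

\medskip
A standard way to solve \eqref{eq:problem} is to replace $F$ by a regularized
Taylor polynomial and to keep $h$ as it is. Order one gives the proximal gradient
method \cite{Nes13}, order two gives cubic regularization \cite{NP06,CGT11}, and
higher orders give tensor methods \cite{BGMST17,Nes21}. For $h=0$ and a globally
Lipschitz $p$-th derivative, Birgin et al.\ \cite{BGMST17} proved the rate
$\mathcal{O}(k^{-\frac{p}{p+1}})$ for the smallest gradient norm. Their argument
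has three parts: the regularization parameter stays bounded, a short step
produces a small gradient, and a long step produces a large decrease.

\medskip
Nonmonotone methods compare a new function value with a reference value, which
Zhang and Hager \cite{ZH04} take to be an average of past values. For $p=1$ and
a locally Lipschitz gradient, nonmonotone proximal methods are analyzed in
\cite{KM22,DM23,KL24}; see also \cite{QTPQ24} for the KL theory. Nabou
\cite{Nab25} introduced NHOTA, which uses the averaged rule at any order $p$. The
main result of that paper, \cite[Theorem~4.1]{Nab25}, is the rate
$\mathcal{O}(k^{-\frac{p}{p+1}})$ under local Lipschitz continuity and a bounded
level set. Later work on tensor methods without a global Lipschitz constant
\cite{Jer26,KA26} deals with other algorithms and other smoothness conditions,
and we know of no second proof of this theorem.

\medskip
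The difficulty in the local setting is that a rejected trial point need not lie
in the level set, so a Lipschitz constant on that set says nothing about it. The
proof in \cite[Lemma~4.1]{Nab25} treats each iteration separately. It supposes
that backtracking never stops, lets the parameter tend to infinity, deduces that
the trial points converge to the current iterate, and takes a Lipschitz constant
near that iterate. This constant depends on the iteration. The argument
therefore does not give the uniform bound $M_{\max}$ on the parameters that
appears in the rate. For $p=1$, bounds of this kind are obtained in
\cite[Corollary~4.5]{DM23} and \cite[Lemma~4.1]{KL24} by a further argument
along subsequences.

\medskip
We replace both arguments by one estimate, which uses the \emph{smallest} value
of the parameter. Already at that value the regularizer, of degree $p+1$,
dominates the Taylor polynomial at long range, uniformly over the level set. So
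the method never leaves a fixed ball, and on this ball the problem is Lipschitz
smooth.

The ingredients have precedents. The closest is the use of local boundedness of
the proximal map to confine trial points when $p=1$, by De Marchi and Themelis
\cite{DT22} and, within one nonmonotone iteration, by De Marchi
\cite[Lemma~4.1(ii)]{DM23}. Bounds on the step that come from model decrease
appear in \cite{CGT11,GJT23}, and a locally uniform level-boundedness property of
tensor models appears in \cite[Theorem~4.2]{KA26}. Once the ball is fixed, we
follow the pattern of \cite{BGMST17}, with the two one-step estimates that are
also used in \cite{Nab25}. Our contribution is to see that a single
localization, made in advance, does all the work that is specific to the local
setting.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item We give a short, self-contained proof of \cite[Theorem~4.1]{Nab25}, with
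its hypotheses and its constant. One chain of inequalities shows both that
backtracking stops and that $M_{\max}$ is finite.
\item We derive the KL rates and the convex rate from one elementary lemma, in
place of two separate derivations that each quote an external result on
recurrences. The KL rates no longer require $f$ to be continuous.
\item For convex problems we obtain one bound that is valid at every iteration,
and we correct the constant in the sublinear estimate of
\cite[Theorem~5.1]{Nab25}.
\end{enumerate}

\noindent\textbf{Contents.} Section~\ref{sec:2} fixes the notation and
Section~\ref{sec:3} recalls the method. Section~\ref{sec:4} proves the main
theorem and then the KL rates. Convex problems are treated in
Section~\ref{sec:5}, Section~\ref{sec:6} gives an example, and
Section~\ref{sec:7} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notations and preliminaries}\label{sec:2}

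Fix a self-adjoint positive definite operator $B:\E\to\E^*$. The norms on $\E$
and on its dual are $\norm{x}=\langle Bx,x\rangle^{1/2}$ and
$\norm{g}_*=\langle g,B^{-1}g\rangle^{1/2}$. We write
\[
T_p^F(y;x)=F(x)+\sum_{i=1}^p\frac1{i!}D^iF(x)[y-x]^i
\]
for the Taylor polynomial of $F$ at $x$. Gradients of functions of $(y;x)$ are
taken in $y$. If $D^pF$ is locally Lipschitz, then it has a finite Lipschitz
constant $L_X$ on every compact convex set $X$. For $x,y\in X$, Taylor's formula
with integral remainder gives the standard estimates (see, e.g., \cite{Nes21})
\begin{align}
|F(y)-T_p^F(y;x)|&\le\frac{L_X}{(p+1)!}\norm{y-x}^{p+1},\label{eq:T0}\\
\norm{\nabla F(y)-\nabla T_p^F(y;x)}_*&\le\frac{L_X}{p!}\norm{y-x}^{p}.
\label{eq:T1}
\end{align}

The limiting subdifferential of $f$ is $\partial f(x)=\nabla F(x)+\partial h(x)$,
and it is the subdifferential of convex analysis when $f$ is convex
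\cite[Exercise~8.8(c) and Proposition~8.12]{RW98}. We measure stationarity by
$S_f(x):=\dist(0,\partial f(x))$, in the dual norm. As in \cite{Nab25}, rates
are derived from the power form of the KL property \cite{BDL07}.

\begin{definition}\label{def:kl}
Suppose that $f$ has the constant finite value $f_*$ on a compact set $\Omega$.
We say that $f$ has the \emph{KL property with parameter $q>1$} on $\Omega$ if
there are $\sigma,\eta,\epsilon>0$ such that
\begin{equation}\label{eq:kl}
f(x)-f_*\le\sigma S_f(x)^q
\quad\text{whenever}\quad
\dist(x,\Omega)\le\eta,\quad f_*<f(x)<f_*+\epsilon .
\end{equation}
\end{definition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Nonmonotone higher-order tensor method}\label{sec:3}

We work under the hypotheses of \cite[Theorem~4.1]{Nab25}.

\begin{assumption}\label{ass:1}
Problem \eqref{eq:problem} and the starting point $x_0\in\dom h$ satisfy:
\begin{enumerate}
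\item $f^*:=\inf f>-\infty$.
\item $h$ is proper, lower semicontinuous and convex, with an affine minorant
$\ell$.
\item $D^pF$ exists on $\E$ and is locally Lipschitz.
\item The level set $\Lev:=\{x: f(x)\le f(x_0)\}$ is bounded.
\end{enumerate}
\end{assumption}

\noindent For $M>0$, the regularized model of $F$ at $x$ is
\[
s_M(y;x):=T_p^F(y;x)+\frac{M}{(p+1)!}\norm{y-x}^{p+1}.
\]
Fix a tolerance $\theta\ge0$. We call $y$ a \emph{trial point} for $(x,M)$ if
\begin{align}
s_M(y;x)+h(y)&\le f(x),\label{eq:dec}\\
\norm{\nabla s_M(y;x)+g}_*&\le\theta\norm{y-x}^p
\quad\text{for some }g\in\partial h(y).\label{eq:stat}
\end{align}
Algorithm~\ref{alg:1} states the method.\footnote{We read two misprints in
\cite{Nab25} in the natural way. The model printed there has an extra term
$h(x)$, which would count $h$ twice in \eqref{eq:dec}. The backtracking rule,
printed as $M_k=2^iM_k$, is taken to mean that trial number $i=0,1,2,\dots$ uses
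the parameter $2^iM_k$.} Our results hold for every choice of trial points and
of weights.

\begin{algorithm}[H]
\caption{NHOTA \cite{Nab25}}\label{alg:1}
\smallskip
Given $x_0\in\dom h$, $M_0>0$, $\tilde M>0$ and $u_{\min}\in(0,1)$, put
$\R_0=f(x_0)$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item For $M=M_k,2M_k,4M_k,\dots$, compute a trial point $y$ for $(x_k,M)$,
until
\begin{equation}\label{eq:test}
f(y)+\frac{\tilde M}{(p+1)!}\norm{y-x_k}^{p+1}\le\R_k .
\end{equation}
\item For the accepted pair $(y,M)$, put $x_{k+1}=y$, $\hat M_k=M$ and
$M_{k+1}=\max\{M/2,M_0\}$.
\item Pick $u_{k+1}\in(u_{\min},1]$ and put
$\R_{k+1}=(1-u_{k+1})\R_k+u_{k+1}f(x_{k+1})$.
\end{enumerate}
\end{algorithm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Nonconvex convergence analysis}\label{sec:4}

We first fix the ball. It depends only on the problem, on $x_0$ and on $M_0$.

\begin{lemma}\label{lem:ball}
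Let Assumption~\ref{ass:1} hold. There is a closed ball $X\supseteq\Lev$ that
contains every $y$ satisfying \eqref{eq:dec} for some $x\in\Lev$ and some
$M\ge M_0$.
\end{lemma}

\begin{proof}
As a polynomial in $y-x$, the expression $f(x_0)-T_p^F(y;x)-\ell(y)$ has degree
at most $p$. Its coefficients are continuous functions of $x\in\E$, so they are
bounded on $\Lev$. With $r=\norm{y-x}$, inequality \eqref{eq:dec} therefore gives
\[
\frac{M_0}{(p+1)!}\,r^{p+1}\le f(x_0)-T_p^F(y;x)-\ell(y)\le b\max\{1,r\}^p,
\]
where $b$ does not depend on $x$, $y$ or $M$. Hence
$r\le\max\{1,(p+1)!\,b/M_0\}$, and $y$ lies within this fixed distance of the
bounded set $\Lev$.
\end{proof}

\begin{remark}\label{rem:exist}
Trial points exist for all $x\in\Lev$ and $M\ge M_0$. Indeed, the set defined by
\eqref{eq:dec} contains $x$, is closed, and lies in $X$. So the lower
semicontinuous function $s_M(\cdot\,;x)+h$ has a minimizer, and a minimizer
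satisfies \eqref{eq:dec} and \eqref{eq:stat}, even for $\theta=0$.
\end{remark}

We can now prove the main theorem. Put $M_{\max}:=\sup_k\hat M_k$. As in
\cite{Nab25}, let $L$ be any constant that can replace $L_X$ in \eqref{eq:T1}
for all the pairs $(x,y)=(x_k,x_{k+1})$. The iterates will be seen to stay in
$\Lev$, so the Lipschitz constant of $D^pF$ on the convex hull of $\Lev$ is one
such constant.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:1} hold, and let $X$ be the ball of
Lemma~\ref{lem:ball}. Then every inner loop of NHOTA stops, all iterates lie in
$\Lev$, and
\[
M_{\max}\le\bar M:=\max\{M_0,\,2(L_X+\tilde M)\}.
\]
Moreover, for every $k\ge1$,
\begin{equation}\label{eq:main}
\min_{1\le i\le k}\dist(0,\partial f(x_i))
\le\frac{L+p!\,\theta+M_{\max}}{p!}
\left(\frac{(p+1)!\,(f(x_0)-f^*)}{u_{\min}\tilde M\,k}\right)^{\frac p{p+1}}.
\end{equation}
\end{theorem}

\begin{proof}
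Suppose that iteration $k$ starts with
\begin{equation}\label{eq:inv}
f(x_k)\le\R_k\le f(x_0)\qquad\text{and}\qquad M_0\le M_k\le\bar M,
\end{equation}
as iteration $0$ does. By Lemma~\ref{lem:ball}, $x_k$ and all trial points $y$
of this iteration lie in $X$. If $M\ge L_X+\tilde M$, then \eqref{eq:T0},
\eqref{eq:dec} and \eqref{eq:inv} give
\[
f(y)+\frac{\tilde M}{(p+1)!}\norm{y-x_k}^{p+1}
\le s_M(y;x_k)+h(y)\le f(x_k)\le\R_k ,
\]
so $y$ is accepted. Thus only values below $L_X+\tilde M$ are doubled, and the
loop stops with $\hat M_k\le\bar M$. By \eqref{eq:test} we have
$f(x_{k+1})\le\R_k$, and the average $\R_{k+1}$ lies between these two numbers.
So \eqref{eq:inv} holds for $k+1$, and hence for all $k$.

Put $r_k=\norm{x_{k+1}-x_k}$. The update of $\R_k$ and the test \eqref{eq:test}
give
\begin{equation}\label{eq:drop}
d_k:=\R_k-\R_{k+1}=u_{k+1}\bigl(\R_k-f(x_{k+1})\bigr)
\ge\frac{u_{\min}\tilde M}{(p+1)!}\,r_k^{p+1}.
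\end{equation}
At $x_{k+1}$, the gradient of the regularizer has norm $\hat M_kr_k^p/p!$. By
\eqref{eq:T1}, $\nabla F(x_{k+1})$ is therefore within $(L+\hat M_k)r_k^p/p!$ of
$\nabla s_{\hat M_k}(x_{k+1};x_k)$. With $g$ from \eqref{eq:stat}, we get
\begin{equation}\label{eq:grad}
S_f(x_{k+1})\le\norm{\nabla F(x_{k+1})+g}_*
\le\frac{L+p!\,\theta+M_{\max}}{p!}\,r_k^p .
\end{equation}
Since $d_0+\dots+d_{k-1}=\R_0-\R_k\le f(x_0)-f^*$, some $j<k$ has
$d_j\le(f(x_0)-f^*)/k$. Inequalities \eqref{eq:drop} and \eqref{eq:grad} at this
index give \eqref{eq:main}.
\end{proof}

\begin{remark}
Estimate \eqref{eq:main} gives \cite[Theorem~4.1]{Nab25}, where the minimum also
includes $i=0$. The bound on $M_{\max}$ makes its right-hand side finite,
uniformly over all runs from $x_0$. It also bounds the total work, by the usual
count \cite{NP06}. If iteration $j$ uses $n_j$ trial points, then
$M_{j+1}\ge2^{n_j-2}M_j$, so the first $k$ iterations use at most
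$2k+\log_2(\bar M/M_0)$ trial points.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Improved convergence rates under KL}\label{sec:kl}

We turn to rates in function values. Put $\Delta:=f(x_0)-f^*$. If $\Delta=0$,
every iterate is a minimizer, so from now on we assume $\Delta>0$. Define
\[
K:=\frac{L+p!\,\theta+M_{\max}}{p!}
\left(\frac{(p+1)!}{u_{\min}\tilde M}\right)^{\frac p{p+1}}.
\]
By \eqref{eq:inv}, \eqref{eq:drop} and \eqref{eq:grad},
\begin{equation}\label{eq:key}
0\le d_k\le\Delta,\qquad
0\le\R_k-f(x_{k+1})\le\frac{d_k}{u_{\min}},\qquad
S_f(x_{k+1})\le K d_k^{\frac p{p+1}} .
\end{equation}
The sequence $(\R_k)$ decreases to a limit $f_*\ge f^*$. Hence $d_k\to0$, and
\eqref{eq:key} shows that $f(x_k)\to f_*$ and $S_f(x_k)\to0$. Put
$\delta_k:=\R_k-f_*$, so that $f(x_k)-f_*\le\delta_k$.

The next lemma covers both the KL case and the convex case. Its last step, the
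passage to a negative power of $\delta_k$, is classical; see
\cite{Pol87,AB09}.

\begin{lemma}\label{lem:rate}
Let Assumption~\ref{ass:1} hold, and suppose that for some $\sigma,q>0$ and
$k_0\ge0$,
\begin{equation}\label{eq:eb}
f(x_{k+1})-f_*\le\sigma S_f(x_{k+1})^q\qquad\text{for all }k\ge k_0 .
\end{equation}
Put $\gamma=\frac{pq}{p+1}$, $\alpha=\min\{1,\gamma\}$, $\beta=\frac1\alpha-1$
and $A=\Delta^{1-\alpha}/u_{\min}+\sigma K^q\Delta^{\gamma-\alpha}$. Then, for
$k>k_0$,
\[
\delta_k\le\Bigl(1-\frac1A\Bigr)^{k-k_0}\delta_{k_0}\quad\text{if }\gamma\ge1,
\qquad\qquad
\delta_k\le\left(\frac{A^{1/\alpha}}{\beta\,(k-k_0)}\right)^{1/\beta}
\quad\text{if }\gamma<1 .
\]
\end{lemma}

\begin{proof}
For $k\ge k_0$, \eqref{eq:key} and \eqref{eq:eb} give
\begin{equation}\label{eq:rec}
\delta_k=\bigl(\R_k-f(x_{k+1})\bigr)+\bigl(f(x_{k+1})-f_*\bigr)
\le\frac{d_k}{u_{\min}}+\sigma K^qd_k^{\gamma}\le A\,d_k^{\alpha}.
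\end{equation}
If $\gamma\ge1$, then $\alpha=1$, $A>1$, and
$\delta_{k+1}=\delta_k-d_k\le(1-1/A)\delta_k$. If $\gamma<1$, then $\beta>0$.
As long as $\delta_{k+1}>0$, the convexity of $t\mapsto t^{-\beta}$ and
\eqref{eq:rec} give
\[
\delta_{k+1}^{-\beta}-\delta_k^{-\beta}
\ge\beta\,\delta_k^{-1/\alpha}d_k\ge\beta A^{-1/\alpha}.
\]
Summing from $k_0$ proves the bound whenever $\delta_k>0$, and the bound is
trivial when $\delta_k=0$.
\end{proof}

Let $\Omega(x_0)$ be the set of limit points of $(x_k)$. Since the sequence is
bounded, this set is nonempty and compact, and $\dist(x_k,\Omega(x_0))\to0$. The
next result is \cite[Theorem~4.2]{Nab25}, without the assumption that $f$ is
continuous.

\begin{theorem}\label{th:kl}
Let Assumption~\ref{ass:1} hold. Then every $\bar x\in\Omega(x_0)$ satisfies
$0\in\partial f(\bar x)$ and $f(\bar x)=f_*$. If $f$ has the KL property with
parameter $q$ on $\Omega(x_0)$, then:
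\begin{enumerate}
\item for $q\ge\frac{p+1}p$, $|f(x_k)-f_*|=\mathcal O(\rho^k)$ for some
$\rho\in(0,1)$;
\item for $q<\frac{p+1}p$,
$|f(x_k)-f_*|=\mathcal O\bigl(k^{-\frac{pq}{p+1-pq}}\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $S_f(x_k)\to0$, there are $g_k\in\partial h(x_k)$, $k\ge1$, with
$\nabla F(x_k)+g_k\to0$. Along a subsequence with $x_k\to\bar x$, we have
$g_k\to-\nabla F(\bar x)$. The graph of $\partial h$ is closed, so
$0\in\partial f(\bar x)$. Passing to the limit in
$h(x_k)\le h(\bar x)+\langle g_k,x_k-\bar x\rangle$ gives $f_*\le f(\bar x)$,
and lower semicontinuity gives the reverse inequality.

For all large $k$ we have $\dist(x_{k+1},\Omega(x_0))\le\eta$ and
$f(x_{k+1})<f_*+\epsilon$. Then \eqref{eq:eb} holds: by \eqref{eq:kl} if
$f(x_{k+1})>f_*$, and trivially otherwise. Lemma~\ref{lem:rate} gives the two
rates for $\delta_k$, because $1/\beta=\frac{pq}{p+1-pq}$ when $\gamma<1$.
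Finally, \eqref{eq:key} and $d_k\le\delta_k$ give
$|f(x_{k+1})-f_*|\le\delta_k/u_{\min}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convex convergence analysis}\label{sec:5}

When $f$ is convex, \eqref{eq:eb} holds with $q=1$ from the first iteration.
Let $D$ be an upper bound on the diameter of $\Lev$, and put $C:=DK$. This is
the constant $C$ of \cite[Section~5]{Nab25}.

\begin{theorem}\label{th:cvx}
Let Assumption~\ref{ass:1} hold, and let $f$ be convex. Then $f_*=f^*$ and, for
every $k\ge1$,
\begin{equation}\label{eq:cvx}
f(x_k)-f^*\le
\left(C+\frac{\Delta^{\frac1{p+1}}}{u_{\min}}\right)^{p+1}\frac{p^p}{k^p}.
\end{equation}
\end{theorem}

\begin{proof}
The set $\Lev$ is compact, so it contains a minimizer $x^*$ of $f$. For every
$v\in\partial f(x_{k+1})$, convexity gives
$f(x_{k+1})-f^*\le\langle v,x_{k+1}-x^*\rangle\le D\norm{v}_*$. Hence
$f(x_{k+1})-f^*\le DS_f(x_{k+1})$ for all $k\ge0$. Since $S_f(x_k)\to0$, this
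forces $f_*=f^*$. Now apply Lemma~\ref{lem:rate} with $q=1$, $\sigma=D$ and
$k_0=0$, for which $\alpha=\frac p{p+1}$ and $\beta=\frac1p$.
\end{proof}

\begin{remark}\label{rem:cvx}
Theorem~5.1 of \cite{Nab25} treats the regimes $d_j\ge1$ and $d_j<1$
separately, whereas \eqref{eq:cvx} holds however they alternate. The estimates
for the separate regimes also follow from \eqref{eq:rec}, which here reads
$\delta_j\le d_j/u_{\min}+Cd_j^{p/(p+1)}$. Put $a=(1+C)/u_{\min}$.

If $d_j\ge1$ for all $j<k$, then $\delta_j\le ad_j$ for these $j$. So
$\delta_k\le(1-\frac1a)^k\delta_0\le(\frac a{1+a})^k\delta_0$, which is the
linear estimate of \cite{Nab25}. If $d_j<1$ for all $j<k$, then
$\delta_j\le ad_j^{p/(p+1)}$ for these $j$, and the proof of
Lemma~\ref{lem:rate} gives $\delta_k\le a^{p+1}p^p/k^p$. For this regime, the
estimate printed in \cite{Nab25} is
\begin{equation}\label{eq:printed}
f(x_k)-f^*\le\frac{\bigl((1+p)(1+\mu_0^{1/p})\bigr)^p}{k^p},
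\qquad \mu_0=\frac{\delta_0}{a^{p+1}} .
\end{equation}
Its right-hand side lacks the factor $a^{p+1}$, which is needed to return from
the rescaled sequence $\delta_k/a^{p+1}$ to $\delta_k$. With that factor
restored, it follows from our bound.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A numerical illustration}\label{sec:6}

A run that can be followed by hand shows that the correction in
Remark~\ref{rem:cvx} is necessary. Take $\E=\mathbb R$, $p=1$, $F(x)=x^2/2$,
$h=0$, $x_0=1$, $M_0=100$, $\tilde M=1$ and $u_k=1$, and minimize each model
exactly. The first trial point $y=0.99\,x_k$ passes \eqref{eq:test}, because
$0.99^2+0.01^2\le1$. Thus $M_k=100$ and $x_k=0.99^k$ for all $k$. Every $d_k$ is
less than $1$, and $\mu_0\le\delta_0=\frac12$. At $k=10$, the right-hand side of
\eqref{eq:printed} is at most $0.3$, while Bernoulli's inequality gives
$f(x_{10})-f^*=\frac12\,0.99^{20}\ge0.4$. Only the constant is affected, and the
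order $\mathcal O(k^{-p})$ stands.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:7}

The lower bound $M_0$ on the regularization parameter keeps all trial points of
NHOTA in one ball. On that ball, local and global Lipschitz continuity coincide,
and the main theorem of \cite{Nab25} follows in a few lines, together with the
uniform bound on the parameters that it requires. The KL rates and the convex
rate are then two cases of inequality \eqref{eq:rec}. We have not tried to make
the ball small, and the bound $\bar M$ may be pessimistic when $M_0$ is small.
The ball does not enter the estimate \eqref{eq:main} itself, which involves only
$L$ and the parameters that the method accepts.

\end{document}
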